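# On the effective stepsize of the gradient descent method with descent-biased stochastic rounding in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Massei, Hochstenbach, and Koren proposed a stochastic rounding scheme whose bias points in a descent direction. In their experiments, gradient descent with this scheme can outperform gradient descent in a much higher precision. We determine how large this gain is when the stepsize $t$ is small. For convex functions with an $L$-Lipschitz gradient, and down to an accuracy set by the unit roundoff $u$, rounding with bias $\varepsilon$ guarantees an effective stepsize of order $\varepsilon u/(L\Lambda^2)$, where $\Lambda$ is logarithmic in $1/t$. The iteration count therefore grows like $\log^2(1/t)$, instead of $1/t$, in every dimension. We construct convex functions on which the squared logarithm is attained. For strongly convex problems, we prove that the rounding acts as an optimal diagonal preconditioner, in the sense that the unscaled condition number enters only through a logarithm.

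## 1 Introduction

The gradient descent method (GD) with rounding to nearest stalls once its updates are small compared with the spacing of the floating-point numbers. Unbiased stochastic rounding (SR) retains such updates on average, and is widely used in low-precision training [4, 6]. Its analysis is usually aimed at recovering the rate of exact arithmetic up to an error floor; see [10], and [8] for recent results on fixed-point grids. On a convex quadratic no more is possible, since the mean iterate follows exact GD and Jensen's inequality applies.

Xia, Massei, Hochstenbach, and Koren [15] suggested that a rounding bias can do better. Their scheme signed-$\mathrm{SR}_\varepsilon$ raises the probability of rounding downhill by $\varepsilon$. They remarked that it resembles an adaptive stepsize and may beat exact arithmetic, and they supported this by experiments. Their theoretical statement for the scheme is a one-step decrease of the expected objective [15, Prop. 11], without a rate. The sequel [14] gives rates for fixed-point arithmetic, in which the gain is expressed through quantities that depend on the iterates.

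In floating-point arithmetic, the bias is roughly a sign gradient step [2] whose length in each coordinate is proportional to that coordinate. This is the multiplicative update of Bernstein et al. [3], who prove a descent lemma for it and point out that it freezes the signs of the weights. Liang et al. [11] combine multiplicative and additive steps in an Adam-type method, so that signs can change. Logarithmic dependence on a poorly chosen initial scale [7] and adaptation to the best diagonal preconditioner [9] are known for methods that store and update stepsize information. We are not aware of such guarantees for a rounding rule, which stores nothing.

In this paper, we ask what a very small stepsize costs when GD is run with signed-$\mathrm{SR}_\varepsilon$. Apart from the bias, the method barely moves. The bias itself vanishes near zero, so a coordinate that has to change sign must traverse about $\Lambda\approx\log(1/t)$ binades, at about $1/(\varepsilon u)$ steps each. This suggests a cost proportional to $\Lambda$. However, the other coordinates may turn the gradient around before the passage is complete. Doing so in $\Lambda$ small turns decreases the objective by only about $\|\nabla f\|^2/(L\Lambda)$, which leads to a second factor $\Lambda$. We prove that this can happen and that nothing worse can. The contributions are the following.

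1. For smooth convex functions, we bound the iteration count by that of exact GD with a stepsize of order $\varepsilon u/(L\Lambda^2)$, plus a term logarithmic in the initial error.
2. For strongly convex functions, we obtain a linear rate governed by the best diagonally scaled condition number.
3. We show that the first bound is sharp up to an absolute constant.

**Table 1.** Main results, with $\eta=\varepsilon u$, target accuracy $\delta$, and scaled condition number $\kappa$.

| Result | Problem class | Leading term of the iteration count | Reference |
|---|---|---|---|
| Upper bound | Convex | $\Lambda^2L\Vert x^*\Vert^2/(\eta\delta)$ | Theorem 6 |
| Upper bound | Strongly convex | $\Lambda^2\kappa\log(1/\delta)/\eta$ | Theorem 7 |
| Lower bound | Convex, $L=1$, $\Vert x^*\Vert\le1$ | $\Lambda^2/(\eta\delta)$ | Theorem 9, Corollary 10 |

Section 2 recalls the rounding scheme, and Section 3 studies one step of GD. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 applies the results to quadratic functions, and Section 7 concludes.

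## 2 Number representation system and rounding scheme

### 2.1 Floating-point representation

For a precision $s\ge3$, let $\mathbb F$ consist of $0$ and the numbers $\pm j\,2^{i}$, with integers $i$ and $2^{s-1}\le j<2^s$. Thus we disregard overflow and underflow. The unit roundoff is $u=2^{-s}\le\frac18$. The distance $h$ between two consecutive nonzero elements of $\mathbb F$ satisfies

$$u|y|\le h\le 2u|y|\tag{1}$$

for every $y$ in the closed interval between them. We write $\lfloor z\rfloor_{\mathbb F}$ and $\lceil z\rceil_{\mathbb F}$ for the two neighbors of $z\notin\mathbb F$.

### 2.2 Stochastic rounding

**Definition 1** ([15, Def. 3]). Let $0<\varepsilon<1$ and $g\in\mathbb R$. If $z\in\mathbb F$, then signed-$\mathrm{SR}_\varepsilon(z;g)=z$. Otherwise, the result is $\lfloor z\rfloor_{\mathbb F}$ with probability

$$\frac{\lceil z\rceil_{\mathbb F}-z}{\lceil z\rceil_{\mathbb F}-\lfloor z\rfloor_{\mathbb F}}+\varepsilon\,\mathrm{sign}(g),\quad\text{truncated to }[0,1],$$

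and $\lceil z\rceil_{\mathbb F}$ with the remaining probability.

Throughout, $\eta:=\varepsilon u$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Gradient descent in floating-point arithmetic

### 3.1 Updating rule

Starting from $x^{(0)}\in\mathbb F^n$, and with $g^{(k)}=\nabla f(x^{(k)})$, we consider

$$x_i^{(k+1)}=\text{signed-}\mathrm{SR}_\varepsilon\big(x_i^{(k)}-t_i^{(k)}g_i^{(k)};\ g_i^{(k)}\big),\qquad \tfrac12t\le t_i^{(k)}\le t.\tag{2}$$

The basic case is $t_i^{(k)}=t$. In the upper bounds, the $t_i^{(k)}$ may depend on the past in any way. After a rescaling of $t$, this covers componentwise relative errors up to $\frac13$ in the computed product of stepsize and gradient. Absolute errors in the gradient are not covered. We write $\mathrm E_k$ for the expectation given everything that precedes the rounding in (2).

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x^*$. Its gradient is $L$-Lipschitz, and $0<t\le1/L$. Moreover, $D$ is a positive diagonal matrix such that, with $\|y\|_D^2=y^TDy$,

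$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac12\|y-x\|_D^2\quad\text{for all }x,y.\tag{3}$$

One may always take $D=LI$. The method does not use $D$, so our bounds hold for all admissible $D$ at once. After a diagonal change of variables, [12, Thm. 2.1.5] gives

$$\tfrac12\|\nabla f(y)-\nabla f(x)\|_{D^{-1}}^2\le f(y)-f(x)-\nabla f(x)^T(y-x).\tag{4}$$

We use the notation

$$d^{(k)}=x^{(k)}-x^{(k+1)},\qquad w_i^{(k)}=t|g_i^{(k)}|+\eta|x_i^{(k)}|,$$

$$F_k=\mathrm E[f(x^{(k)})]-f(x^*),\qquad P_k=\mathrm E\sum_i|g_i^{(k)}|\,w_i^{(k)}.$$

### 3.2 A single step

The first lemma shows that $w_i$ is the mean speed of coordinate $i$, up to a constant. We omit the index $k$ and write $x^+$ for the next iterate.

**Lemma 1.** *If $g_i=0$, then $d_i=0$. Otherwise, $d_i$ and the rounding error $\xi_i=d_i-t_ig_i$ satisfy*

*(i) $g_id_i\ge0$ and $|d_i|\le2t|g_i|+2u|x_i|$;*

*(ii) $g_i\,\mathrm E_k[\xi_i]\ge0$ and $|\xi_i|\le2u|x_i^+|$;*

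*(iii) $\frac13w_i\le\max\{t_i|g_i|,\eta|x_i|\}\le\mathrm E_k|d_i|\le2w_i$.*

*Proof.* The case $g_i=0$ is clear, and by symmetry we may take $g_i>0$. Let $z=x_i-t_ig_i$. Since $z<x_i$ and $x_i\in\mathbb F$, we have $d_i\ge0$. By (1) and Definition 1,

$$|\xi_i|\le2u\min\{|z|,|x_i^+|\},\qquad 0\le\mathrm E_k[\xi_i]\le2\eta|z|.$$

Together with $|z|\le|x_i|+tg_i$ and $t_i\ge t/2$, this gives all claims except $\mathrm E_k[d_i]\ge\eta|x_i|$.

For that claim, let $x_i\ne0$, and let $h\ge u|x_i|$ be the distance from $x_i$ to its predecessor in $\mathbb F$. If $t_ig_i\ge h$, we are done. Otherwise $d_i=h$ with probability at least $\varepsilon$. ∎

**Lemma 2.** *Under Assumption 1,*

$$F_{k+1}\le F_k-\tfrac14\,\mathrm E\sum_i|g_i^{(k)}d_i^{(k)}|+6u^2\,\mathrm E\|x^{(k+1)}\|_D^2.\tag{5}$$

*In particular, $F_{k+1}\le F_k-\frac1{12}P_k+6u^2\,\mathrm E\|x^{(k+1)}\|_D^2$.*

*Proof.* Let $q_i=t_ig_i$, so that $x^+=\frac23(x-\frac32q)+\frac13(x-3\xi)$. We use convexity, and then $L$-smoothness for the first point and (3) for the second. Since $Lt_i\le1$, we obtain

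$$f(x^+)\le f(x)-\tfrac14g^Tq-g^T\xi+\tfrac32\|\xi\|_D^2.$$

Now (5) follows from $d=q+\xi$ and Lemma 1(i), (ii). The last claim follows from Lemma 1(iii). ∎

The decrease $P_k$ can be of order $t$ far from the optimum, namely when the large gradient entries belong to coordinates near zero. We must therefore consider many steps together.

## 4 Convergence analysis of GD for convex problems

Assumption 1 holds throughout this section. For a parameter $\Lambda\ge1$, put

$$m=\lfloor1/(2\eta)\rfloor,\qquad B=\lceil96\Lambda\rceil,\qquad W=Bm,\qquad\text{so that}\quad36\Lambda\le\eta W\le49\Lambda.$$

A *window* is a range of indices from $k_0$ to $k_1=k_0+2W$. Let $\chi^2$ be an upper bound for $\mathrm E\|x^{(k)}\|_D^2$ on the window, and define

$$\rho=6u^2\chi^2,\qquad S=\sum_{k=k_0}^{k_1-1}P_k,\qquad\Delta=F_{k_0}-F_{k_1}+3W\rho.$$

We write $\langle\cdot\rangle$ for the average over $k_0\le k<k_0+W$. From Lemma 2 and the bound on $W$, we have

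$$\tfrac1{12}S+W\rho\le\Delta,\qquad F_{k_1}\le\langle F_k\rangle+2\Delta,\qquad W\rho\le294\,\Lambda u\chi^2/\varepsilon.\tag{6}$$

### 4.1 Variation of the gradient

We first show that the gradient cannot change much over a window unless the objective decreases.

**Lemma 3.** *For $0\le\ell<W$, we have $\big\langle\mathrm E\|g^{(k+\ell)}-g^{(k)}\|_{D^{-1}}^2\big\rangle\le288\,B\Delta$.*

*Proof.* First let $\ell\le m$, with $k$ and $k+\ell$ in the window. Fix $i$ and set $a_j=\mathrm E_k|x_i^{(k+j)}-x_i^{(k)}|$. By Lemma 1(iii),

$$a_{j+1}\le(1+2\eta)a_j+2\eta|x_i^{(k)}|+2t\,\mathrm E_k|g_i^{(k+j)}|.$$

Since $(1+2\eta)^m\le3$, it follows that

$$a_\ell\le6\sum_{j<\ell}\big(\eta|x_i^{(k)}|+t\,\mathrm E_k|g_i^{(k+j)}|\big).$$

We multiply by $|g_i^{(k)}|$, use $|ab|\le a^2+b^2$, and sum over $i$ to get

$$\mathrm E\big[(g^{(k)})^T(x^{(k)}-x^{(k+\ell)})\big]\le6\sum_{j<\ell}(P_k+P_{k+j}).$$

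Lemma 2 gives $F_{k+\ell}-F_k\le\ell\rho$. Hence, by (4),

$$\mathrm E\|g^{(k+\ell)}-g^{(k)}\|_{D^{-1}}^2\le2\ell\rho+12\sum_{j<\ell}(P_k+P_{k+j}).$$

For general $\ell<W$, we split the range from $k$ to $k+\ell$ at the points $k+jm$. There are at most $B$ pieces, so the Cauchy–Schwarz inequality yields

$$\mathrm E\|g^{(k+\ell)}-g^{(k)}\|_{D^{-1}}^2\le B\Big(2W\rho+12m\sum_{j<B}P_{k+jm}+12S\Big).$$

Since $\langle P_{k+jm}\rangle\le S/W$, the average of the right-hand side is at most $B(2W\rho+24S)$. The claim follows from (6). ∎

### 4.2 Passage through zero

A coordinate whose partial derivative stays nearly constant grows geometrically, and soon contributes to $P_k$. The next lemma expresses this in expectation, which avoids a union bound over the coordinates. Its test function is a truncated logarithmic scale, similar to the hyperbolic one used for mirror descent in [5].

**Lemma 4.** *Fix $i$ and $k$, and let $b\ge0$ be a function of $x^{(k)}$. Then*

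$$b|g_i^{(k)}|\le\frac{\eta b^2}{t(e^\Lambda-1)}+\frac1W\sum_{\ell<W}\mathrm E_k\Big[90\,b\,|g_i^{(k+\ell)}-g_i^{(k)}|+\frac{18}{\eta}\,|g_i^{(k+\ell)}|\,w_i^{(k+\ell)}\Big].$$

*Proof.* We may assume $b>0$ and, by symmetry, $\gamma:=g_i^{(k)}<0$. Define

$$a=t|\gamma|/\eta,\qquad\phi(y)=\mathrm{sign}(y)\ln\big(1+\min\{|y|,b\}/a\big).$$

Let $x,g,w,d$ denote the $i$th entries at step $k+\ell$, and put

$$\sigma=a+|x|,\qquad\nu=\frac{|g-\gamma|}{|\gamma|},\qquad q=\frac{|g|w}{\eta b|\gamma|}.$$

We claim that

$$\mathrm E_{k+\ell}[\phi(x^+)]-\phi(x)\ge\eta\big(\tfrac19-5\nu-q\big).\tag{7}$$

**Case I: $g\le0$.** Here $\phi(x^+)\ge\phi(x)$, so we may assume $\nu<\frac12$ and $q<\frac16$. Then $\frac12|\gamma|\le|g|\le\frac32|\gamma|$ and $w\ge\frac12\eta\sigma$. Consequently $q\ge\sigma/(4b)$, and hence $\frac32\sigma<b$.

By Lemma 1(i), $|d|\le3\eta a+2u|x|\le\frac12\sigma$. Thus every $y$ between $x$ and $x^+$ satisfies $a+|y|\le\frac32\sigma<b$, so that $\phi'(y)\ge2/(3\sigma)$. The mean of $|d|$ is at least $w/3\ge\eta\sigma/6$. The mean increase of $\phi$ is therefore at least $\eta/9$.

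**Case II: $g>0$.** Now $\nu>1$, $tg=\eta a(\nu-1)$, and $w\le\eta\nu\sigma$. If $8tg\le|x|$, then $|d|\le\frac12|x|$, and $\phi'\le2/\sigma$ between $x$ and $x^+$. The mean decrease of $\phi$ is then at most $4w/\sigma\le4\eta\nu$. If $8tg>|x|$, then $w\le2tg$. Since $\phi'\le1/a$, the mean decrease is at most $2w/a\le4\eta\nu$. As $-4\nu\ge\frac19-5\nu$, this proves (7).

Let $\bar\nu$ and $\bar q$ be the averages of $\mathrm E_k[\nu]$ and $\mathrm E_k[q]$ over $\ell<W$. Summing (7), we find

$$\eta W\big(\tfrac19-5\bar\nu-\bar q\big)\le2\ln(1+b/a).$$

If $\ln(1+b/a)\le\Lambda$, the right-hand side is at most $\eta W/18$. Then $1\le90\bar\nu+18\bar q$, and multiplication by $b|\gamma|$ gives the claim. Otherwise $a<b/(e^\Lambda-1)$, and $b|\gamma|=\eta ab/t$ is bounded by the first term in the claim. ∎

**Proposition 5.** *Let $b^{(k)}\in\mathbb R^n$ be a function of $x^{(k)}$. Then*

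$$\Big\langle\mathrm E\sum_i|b_i^{(k)}g_i^{(k)}|\Big\rangle\le\frac{\eta\,\langle\mathrm E\|b^{(k)}\|^2\rangle}{t(e^\Lambda-1)}+C\sqrt{\Lambda\Delta\,\langle\mathrm E\|b^{(k)}\|_D^2\rangle}+6\Delta.$$

*Proof.* We apply Lemma 4 with $b=|b_i^{(k)}|$, sum over $i$, take expectations, and average over $k$. The terms with gradient differences are bounded by the Cauchy–Schwarz inequality and Lemma 3, with $B\le97\Lambda$. The last terms contribute at most $18S/(\eta W)\le6\Delta$. ∎

### 4.3 Convergence rates

As in [15], the result for general convex functions involves a bound $\chi$ on the iterates. Here it enters only the requirement on the precision. It is absent from Theorem 7 and Corollary 10.

**Theorem 6.** *Let Assumption 1 hold and let $\delta>0$. Put*

$$R=\|x^*\|_D,\qquad\Lambda=\ln\Big(e+\frac{4\eta\|x^*\|^2}{t\delta}\Big),\qquad\chi^2=\max_{j\le k}\mathrm E\|x^{(j)}\|_D^2.$$

*Then $F_k\le\delta$, provided that*

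$$k\ge\frac{C\Lambda}{\eta}\Big(\frac{\Lambda R^2}{\delta}+\ln\Big(e+\frac{F_0}{\delta}\Big)\Big)\qquad\text{and}\qquad u\chi^2\le\frac{c\,\varepsilon\,\delta^2}{\Lambda(\delta+\Lambda R^2)}.\tag{8}$$

*Proof.* Consider a window with $k_1\le k$. By convexity,

$$F_j\le\mathrm E[(g^{(j)})^T(x^{(j)}-x^*)]\le P_j/\eta+\mathrm E\sum_i|x_i^*g_i^{(j)}|.$$

We average over the first half of the window and apply Proposition 5 with $b^{(j)}=x^*$. In view of (6), this gives

$$F_{k_1}\le\tfrac14\delta+CR\sqrt{\Lambda\Delta}+9\Delta.$$

Let $\Phi(y)=\ln y-\Lambda R^2/y$, and note that $1/\Phi'(y)=y^2/(y+\Lambda R^2)$ is increasing and at most $y$. If $F_{k_1}>\delta$, the last inequality implies $\Delta\ge2c_1/\Phi'(F_{k_1})$ for an absolute constant $0<c_1\le1$. For sufficiently small $c$, (6) and (8) give $3W\rho\le c_1/\Phi'(\delta)$. Hence

$$F_{k_0}\ge F_{k_1}+c_1/\Phi'(F_{k_1}).$$

Since $\Phi'\ge\frac14\Phi'(y)$ on $[y,2y]$, we conclude that $F_{k_0}>\delta$ and $\Phi(F_{k_0})\ge\Phi(F_{k_1})+c_1/4$.

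Suppose that $F_k>\delta$. We apply this conclusion to $N=\lfloor k/(2W)\rfloor$ consecutive windows, going backward from $k$. We arrive at an index $j<2W$, for which $F_j\le F_0+2W\rho\le F_0+\delta$. Therefore

$$\tfrac14c_1N\le\Phi(F_0+\delta)-\Phi(\delta)\le\ln(1+F_0/\delta)+\Lambda R^2/\delta.$$

As $k<2W(N+1)$, this contradicts (8) when $C$ is sufficiently large. ∎

In the worst case, exact GD needs on the order of $\|x^{(0)}-x^*\|^2/(t\delta)$ steps. For $D=LI$, the leading term in (8) is of order $\|x^*\|^2/(t_{\rm eff}\,\delta)$, with

$$t_{\rm eff}=\frac{\varepsilon u}{L\Lambda^2}.$$

The bound thus improves on exact arithmetic when $t\ll t_{\rm eff}$. Moreover, the starting point enters the iteration count only through $\ln F_0$.

Under quadratic growth, and in particular for strongly convex functions, the rate is linear and no assumption on the iterates is needed.

**Theorem 7.** *Let Assumption 1 hold, and suppose that there are $\kappa\ge1$ and $\mu>0$ with*

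$$f(x)-f(x^*)\ge\max\Big\{\frac1{2\kappa}\|x-x^*\|_D^2,\ \frac\mu2\|x-x^*\|^2\Big\}\quad\text{for all }x.$$

*Let $\Lambda=\ln(e+4\eta/(t\mu))$. If $u\le c\,\varepsilon/(\kappa\Lambda)^2$, then for all $k\ge0$,*

$$F_k\le3\exp\Big(-\frac{c\,\eta k}{\kappa\Lambda^2}\Big)F_0+C\kappa\Lambda^2\,\frac u\varepsilon\,\|x^*\|_D^2.$$

*Proof.* On any window, we apply Proposition 5 with $b^{(k)}=x^{(k)}-x^*$. By convexity and the growth conditions,

$$\langle F_k\rangle\le\tfrac12\langle F_k\rangle+C\sqrt{\kappa\Lambda\Delta\langle F_k\rangle}+6\Delta.$$

Together with (6), this gives $F_{k_1}\le K\Delta$, where $K=C\kappa\Lambda\ge1$.

Let $R=\|x^*\|_D$ and $\beta=294\Lambda u/\varepsilon$. For small $c$, the condition on $u$ implies $48K\beta\kappa\le1$. Take $\chi^2$ to be the maximum of $\mathrm E\|x^{(k)}\|_D^2$ on the window. Quadratic growth and Lemma 2 give $\chi^2\le2R^2+4\kappa(F_{k_0}+2W\rho)$. Since $W\rho\le\beta\chi^2$, we obtain

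$$W\rho\le4\beta R^2+8\beta\kappa F_{k_0}.$$

Substitution into $F_{k_1}\le K\Delta$ yields $(K+1)F_{k_1}\le(K+\frac12)F_{k_0}+12K\beta R^2$. By induction,

$$F_{2WN}\le\Big(1-\frac1{2K+2}\Big)^NF_0+24K\beta R^2,\qquad N\ge0.$$

Inside a window we have $F_k\le F_{k_0}+2W\rho\le2F_{k_0}+8\beta R^2$. The claim follows from $W\le49\Lambda/\eta$. ∎

## 5 Sharpness of the convergence rate

We now show that the factor $\Lambda^2$ in Theorem 6 is necessary. In this section $t_i^{(k)}=t$, the roundings are independent, and

$$\lambda:=\log_2\frac{\eta}{t\delta}\ge\lambda_0,\qquad2^{-\lambda/3}\le\delta\le\delta_0,\tag{9}$$

for absolute constants $\lambda_0$ and $\delta_0$.

The example has three coordinates $y_i$ whose growth would solve the problem. They are pushed upward in turn, but each push ends too early, and the coordinate then decays. A coordinate $v$ serves as a clock. Further coordinates $z_j$ make this behavior compatible with convexity and smoothness.

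### 5.1 A family of affine functions

We choose a large integer $N$, then a large $\Gamma\ge1$, and finally $\delta_0$ small and $\lambda_0$ large. All four are absolute constants. Except in the two final statements and the bound on $K$ below, $c$ and $C$ do not depend on them. Put

$$Q=\lambda/5,\qquad\alpha=\Gamma\delta^2/Q^2,\qquad T=\lfloor\delta/\alpha\rfloor\le\lambda^2/\delta,\qquad J=\lceil2\log_2Q\rceil,$$

and let $M\in[\delta,2\delta)$ be a power of two. We write the points of $\mathbb R^{T+5}$ as

$$x=(Mv,\ Mz_0,\dots,Mz_T,\ y_1,y_2,y_3).$$

Fix a smooth $1$-periodic function $\pi\ge0$ that vanishes on $[\frac25,1]$ and is at least $12$ on $[\frac1{30},\frac{11}{30}]$. The functions $p_i(\tau)=\delta\,\pi(\tau/Q+i/3)$ satisfy $p_1+p_2+p_3\ge12\delta$.

Let $\omega$ be a smooth function that vanishes outside $(-J,3)$. On $[0,3]$, it equals a fixed nonnegative bump function that is at least $1$ on $[1,2]$. On $(-J,0)$, it is negative, with $|\omega|,|\omega'|,|\omega''|\le4^{-J}$. For $0\le\tau\le T+1$, define

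$$H(\tau,x)=\tau+\frac{v\,2^{-\tau}}{\ln2}+\sum_{j=0}^T\omega(\tau-j)z_j+\frac{p(\tau)^Ty}{\alpha},\qquad\ell_\tau(x)=-\alpha H(\tau,x).$$

Each $\ell_\tau$ is affine in $x$. For $2\le r\le T$, let $\zeta_j(r)=\min\{J,\max\{j-r,0\}\}$, and let $\mathcal T_r$ be the set of points with $v,z_j>0$ and

$$|\log_2v-r|\le\tfrac14,\qquad|\log_2z_j+N-\zeta_j(r)|\le10,\qquad0\le y_i\le2^{-\lambda/2}$$

for all $j$ and $i$.

**Lemma 8.** *For $x\in\mathcal T_r$, the function $H(\cdot,x)$ has a unique minimizer $\tau(x)$. It satisfies $|\tau(x)-r|<1$, $H(\tau(x),x)\le T+2$, and*

$$\ell_{\tau(x)}(x)-\ell_\tau(x)\ge\|\nabla\ell_{\tau(x)}-\nabla\ell_\tau\|^2\qquad\text{for }0\le\tau\le T+1.\tag{10}$$

*Proof.* Write $H=H_0+H_1$, where $H_0$ consists of the first two terms, and let $\tau_0=\log_2v$. Then

$$H_0(\tau)-H_0(\tau_0)=\psi(\tau-\tau_0),\qquad\psi(a)=a+(2^{-a}-1)/\ln2.$$

We have $\psi(a)\ge0.16$ for $|a|\ge\frac34$, $\psi(a)\ge a^2/3$ for $a\le0$, and $\psi''(a)\ge0.29$ for $a\le\frac54$.

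The following bounds hold for the parts of $H_1$ and for their first two derivatives in $\tau$.

- For every $\tau$, the terms with $-J<\tau-j<0$ contribute at most $J4^{-J}2^{J+10-N}\le2^{10-N}$ in absolute value.
- For $|\tau-r|\le1$, the at most three terms with $0\le\tau-j<3$ have $z_j\le2^{11-N}$, and contribute at most $C2^{-N}$.
- The last term contributes at most $C\delta2^{-\lambda/2}/\alpha\le C\lambda^22^{-\lambda/6}$.

For large $N$ and $\lambda_0$, we thus have $|H_1|,|H_1''|\le0.01$ on $[r-1,r+1]$, and the negative terms of $H_1$ add up to at least $-0.01$ everywhere. It follows that $H''\ge\frac14$ on $[r-1,r+1]$, and that

$$H(\tau,x)-H(\tau_0,x)\ge\tfrac12\psi(\tau-\tau_0)+\sum_{j\le\tau}\omega(\tau-j)z_j>0\qquad\text{for }|\tau-r|\ge1.\tag{11}$$

Hence the minimizer is unique and lies in $(r-1,r+1)$. The minimum is at most $H(\tau_0,x)\le T+2$.

Next, we show that

$$H(\tau,x)-H(\tau(x),x)\ge c\,2^{-N}\min\{(\tau-\tau(x))^2,Q^2\}.\tag{12}$$

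On $[r-1,r+1]$, this follows from $H''\ge\frac14$. For $\tau\le r-1$, it follows from (11) and $\psi(a)\ge a^2/3$. For $\tau\ge r+1$, it follows from the term $j=\lfloor\tau\rfloor-1$ in (11), which is at least $2^{-N-12}\min\{2^{\tau-r},Q^2\}$.

Finally,

$$\nabla\ell_\tau=-\Big(\frac{\alpha\,2^{-\tau}}{M\ln2},\ \frac\alpha M\big(\omega(\tau-j)\big)_j,\ p(\tau)\Big).$$

For $Q\ge\Gamma$ we have $\alpha/M\le\delta/Q$. This vector then has norm at most $C\delta$, and its derivative in $\tau$ has norm at most $C\delta/Q$. The right-hand side of (10) is therefore at most $C(\alpha/\Gamma)\min\{(\tau-\tau(x))^2,Q^2\}$. For sufficiently large $\Gamma$, (12) implies (10). ∎

### 5.2 The lower bound

We use the following extension theorem [1]; see [13] for finite sets. Suppose that values $f(x)$ and vectors $g(x)$ are prescribed on an arbitrary subset of $\mathbb R^n$, and that

$$f(x)-f(x')-g(x')^T(x-x')\ge\tfrac12\|g(x)-g(x')\|^2\tag{13}$$

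for all $x,x'$ in it. Then they are the values and gradients of a convex function on $\mathbb R^n$ with $1$-Lipschitz gradient.

**Theorem 9.** *Let (9) hold and let $u\le c\,\delta^2/\lambda^4$. There are a convex function with $1$-Lipschitz gradient, a minimizer with $\|x^*\|\le1$, and a floating-point starting vector with $\|x^{(0)}\|\le\lambda^3\sqrt\delta$, such that*

$$F_k>\delta\qquad\text{for all }k\le\frac{c\,\lambda^2}{\eta\delta}.$$

*Proof.* **Part (i): the objective function.** On the union of the sets $\mathcal T_r$, we prescribe

$$f(x)=\ell_{\tau(x)}(x)+\tfrac12\delta\|y\|^2,\qquad g(x)=\nabla\ell_{\tau(x)}+\delta\,(0,\dots,0,y).$$

At $x^*=(0,\dots,0,\frac12,\frac12,\frac12)$, we prescribe $f=-4\delta$ and $g=0$.

For two points of the union, the left-hand side of (13) equals

$$\ell_{\tau(x)}(x)-\ell_{\tau(x')}(x)+\tfrac12\delta\|y-y'\|^2.$$

Thus (13) follows from (10) and $\delta\le\frac12$. For the pairs involving $x^*$, Lemma 8 gives

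$$f(x)-f(x^*)\ge4\delta-\alpha(T+2)\ge2\delta.\tag{14}$$

Since $\ell_\tau(x^*)\le-6\delta$, we also have

$$f(x^*)-f(x)-g(x)^T(x^*-x)\ge-4\delta+6\delta-\tfrac38\delta\ge\delta.$$

As $\|g(x)\|^2\le C\delta^2$, (13) holds in all cases if $\delta_0$ is small. Let $f$ be the extension, which is minimized at $x^*$. We start from $v=4$, $z_j=2^{\zeta_j(2)-N}$, and $y=0$. This point lies in $\mathcal T_2$ and has norm at most $2\delta(4+2^J\sqrt{T+1})\le\lambda^3\sqrt\delta$.

**Part (ii): the speed of the coordinates.** Let $r_k=2+2\eta k$ and $K=\lfloor(T-2)/(2\eta)\rfloor$, so that $K\ge c\lambda^2/(\eta\delta)$. Define the *level* of $2^j(1+a)$, for $j\in\mathbb Z$ and $0\le a<1$, to be $j+a$. It differs from the binary logarithm by less than $0.1$. The levels of consecutive positive floating-point numbers differ by exactly $2u$.

Let $\vartheta=1/(40T)$. We call a step *regular* for coordinate $i$ if $x_i>0$ and $t|g_i|\le\vartheta\eta x_i$. In a regular step with $g_i\ne0$, the coordinate either stays or moves to its neighbor in the descent direction. By (1), it moves with a probability between $\varepsilon$ and $(1+\vartheta)\varepsilon$.

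We realize the roundings by independent uniform variables $U_{i,k}$ on $[0,1]$, rounding downhill when $U_{i,k}$ is below the corresponding probability. Let $\mathcal G$ be the event that

$$\big|\,2u\cdot\#\{l<k:U_{i,l}<a\}-2\eta k\,\big|\le0.1$$

for all $i$, all $k\le K$, and both $a=\varepsilon$ and $a=(1+\vartheta)\varepsilon$. Each scaled count has mean within $\frac1{40}$ of $2\eta k$ and variance at most $4uT$. Kolmogorov's maximal inequality and a union bound give $\Pr(\mathcal G)\ge1-CuT^2\ge\frac34$.

On $\mathcal G$, consider a run of consecutive regular steps during which $r_k$ increases by $a$. The level changes by at most $a+0.2$. If $g_i$ has a constant nonzero sign, the level moves in the descent direction by at least $a-0.2$.

Steps from a point of $\mathcal T_r$ are regular for $v$ and all $z_j$. Indeed, for these coordinates $|g_i|\le C\alpha/M$ and $x_i\ge M2^{-N-10}$. Since $\alpha\le M^2$ and $t/\eta=2^{-\lambda}/\delta$, we get

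$$\frac{t|g_i|}{\vartheta\eta x_i}\le C2^N\lambda^22^{-\lambda/3}\le1.$$

Such steps are also regular for $y_i$ whenever $y_i\ge b:=2^{-3\lambda/5}$, because the same ratio is then at most $C\lambda^22^{-\lambda/15}$.

**Part (iii): the trajectory.** We show by induction that, on $\mathcal G$, we have $x^{(k)}\in\mathcal T_{r_k}$ for all $k\le K$. Assume this for all $l<k$, so that $|\tau(x^{(l)})-r_l|<1$.

The gradient entry of $v$ has been negative in every step. Its level is therefore within $0.1$ of $r_k$, which gives the required bound on $v$.

The gradient entry of $z_j$ vanishes if $r_l\le j-J-1$ or $r_l\ge j+4$, and $\zeta_j$ is constant in those steps. The entry is positive if $j-J+1\le r_l\le j-1$, and there the level follows the decrease of $\zeta_j$ up to an error of $0.2$. The two remaining ranges of $r_l$ have lengths $2$ and $5$. Over these together, the level changes by at most $7.4+4\eta$, and $\zeta_j$ by at most $2+2\eta$. Hence $|\log_2z_j+N-\zeta_j(r_k)|\le9.7+6\eta\le10$.

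The unrounded update of $y_i$ is $(1-t\delta)y_i+tp_i(\tau(x))$. Thus $y_i$ stays nonnegative, and a step from below $b$ ends below $2b$. Consider a run of steps that start from values $y_i\ge b$. The $r$-axis splits into alternating intervals of lengths $\frac25Q+2$ and $\frac35Q-2$, such that $p_i$ vanishes on $(r-1,r+1)$ for $r$ in the longer ones.

In a shorter interval, the level rises by at most $\frac25Q+3$. In a longer interval the gradient entry is $\delta y_i>0$, so the level never rises, and it falls by at least $\frac35Q-3$ if the interval is traversed completely. For $Q\ge30$, this cancels the preceding rise. Therefore

$$y_i^{(k)}\le2b\cdot2^{2Q/5+4}=2^{5-0.52\lambda}\le2^{-\lambda/2}.$$

This completes the induction. By (14), $F_k\ge2\delta\Pr(\mathcal G)>\delta$ for all $k\le K$. ∎

The two bounds determine the worst-case iteration count when the ratio $t/u$ is fixed and $u$ is small.

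**Corollary 10.** *Fix $\varepsilon$, a sufficiently large $\lambda$, and $2^{-\lambda/3}\le\delta\le\lambda^{-6}$, and let $t=\varepsilon u2^{-\lambda}/\delta$. Consider all convex functions with $1$-Lipschitz gradient, in all dimensions, with $\|x^*\|\le1$ and $\|x^{(0)}\|\le1$. Let $k^*$ be the least $k$ such that $F_k\le\delta$ for all these problems. For all sufficiently small $u$,*

$$\frac{c\,\lambda^2}{\varepsilon u\,\delta}\le k^*\le\frac{C\lambda^2}{\varepsilon u\,\delta}.$$

*Proof.* The lower bound is Theorem 9. For the upper bound, we use Theorem 6 with $D=I$, $R\le1$, $F_0\le2$, and $\Lambda\le\lambda$. Since $t\le\eta$ and $\|g\|\le\|x\|+1$, Lemma 1 gives

$$\mathrm E_k\|x^+\|^2\le\|x\|^2+4\|x\|\|w\|+4(t\|g\|+u\|x\|)\|w\|\le\|x\|^2+20\eta(\|x\|^2+1).$$

Hence $\chi^2\le2e^{20\eta k}$. For $k=\lceil C\lambda^2/(\eta\delta)\rceil$, this is bounded independently of $u$, $n$, and $f$. Thus (8) holds for all sufficiently small $u$. ∎

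## 6 Application to quadratic optimization

### 6.1 Badly scaled problems

Let $f(x)=\frac12(x-x^*)^TA(x-x^*)$ with $A=GA_0G$, where $A_0$ is positive definite and $G$ is any positive diagonal matrix. Take $x^{(0)}=0$ and the standard stepsize $t=1/\lambda_{\max}(A)$. Theorem 7 applies with $D=\lambda_{\max}(A_0)G^2$, and we have

$$\kappa=\mathrm{cond}(A_0),\qquad\Lambda\le\bar\Lambda:=\ln(e+\mathrm{cond}(A)),\qquad\|x^*\|_D^2\le2\kappa F_0.$$

Fix $\varepsilon$ and $0<\delta\le\frac12$. If $u$ is a sufficiently small constant multiple of $\delta/(\kappa\bar\Lambda)^2$, up to a factor of two, then $F_k\le\delta F_0$ after

$$O\big(\kappa^3\,\bar\Lambda^4\,\delta^{-1}\ln(1/\delta)\big)$$

steps. In contrast, if $x^*$ is an eigenvector for the smallest eigenvalue, exact GD and GD with SR need at least on the order of $\mathrm{cond}(A)$ steps. For fixed $\kappa$ and $\delta$, rounding to $O(\log\log\mathrm{cond}(A))$ significant bits thus reduces the dependence on $\mathrm{cond}(A)$ from linear to polylogarithmic, without any knowledge of $G$.

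### 6.2 A problem in bfloat16

In Setting I of [15, Sec. 5.1], the matrix $A$ is diagonal with largest entry $1$, and $x^*=0$, $t=10^{-5}$, $u=2^{-8}$, and $\varepsilon=0.4$. No coordinate has to pass through zero, and Lemma 2 suffices. With $D=A$, we have $\sum_i|g_ix_i|=\|x\|_D^2=2f(x)$. Hence (5) and Lemma 1(iii) give

$$F_{k+1}\le\frac{1-\eta/2}{1-12u^2}\,F_k\le(1-5.9\cdot10^{-4})\,F_k.$$

For exact GD, the factor per step is at least $1-2\cdot10^{-5}$. This accounts for the nearly linear convergence reported in [15].

## 7 Conclusion

With signed-$\mathrm{SR}_\varepsilon$ in floating-point arithmetic, a stepsize that is far too small costs only a squared logarithm on smooth convex problems. The worst-case effective stepsize is of order $\varepsilon u/(L\Lambda^2)$, and bad diagonal scaling is compensated at the same price. This confirms and quantifies the suggestion in [15] that a rounding bias can outperform exact arithmetic.

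The absolute constants in Theorems 6 and 7 are large, so these theorems describe orders of growth and give no numerical guarantees for 8-bit formats. Their conditions on $u$ are sufficient, and we do not claim that they are necessary. The example in Theorem 9 uses a wide exponent range and a growing dimension. Whether the squared logarithm is also needed in fixed dimension, or for quadratic functions, is left open.

## References

1. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018)
2. Balles, L., Pedregosa, F., Le Roux, N.: The geometry of sign gradient descent. arXiv:2002.08056 (2020)
3. Bernstein, J., Zhao, J., Meister, M., Liu, M.-Y., Anandkumar, A., Yue, Y.: Learning compositional functions via multiplicative weight updates. arXiv:2006.14560 (2020)
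4. Croci, M., Fasi, M., Higham, N.J., Mary, T., Mikaitis, M.: Stochastic rounding: implementation, error analysis and applications. R. Soc. Open Sci. **9**(3), 211631 (2022)
5. Ghai, U., Hazan, E., Singer, Y.: Exponentiated gradient meets gradient descent. In: Proc. Algorithmic Learning Theory (2020)
6. Gupta, S., Agrawal, A., Gopalakrishnan, K., Narayanan, P.: Deep learning with limited numerical precision. In: Proc. 32nd Int. Conf. Mach. Learn., pp. 1737–1746 (2015)
7. Ivgi, M., Hinder, O., Carmon, Y.: DoG is SGD's best friend: a parameter-free dynamic step size schedule. In: Proc. 40th Int. Conf. Mach. Learn. (2023)
8. Kim, N., Park, S.: On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845 (2026)
9. Kunstner, F., Portella, V.S., Schmidt, M., Harvey, N.: Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In: Adv. Neural Inf. Process. Syst. 36 (2023)
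10. Li, Z., De Sa, C.: Dimension-free bounds for low-precision training. In: Adv. Neural Inf. Process. Syst. 32 (2019)
11. Liang, X., Loeschcke, S., Toftrup, M., Anandkumar, A.: M+Adam: low-precision training via additive-multiplicative optimization. arXiv:2607.10611 (2026)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Springer (2003)
13. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
14. Xia, L., Massei, S., Hochstenbach, M.E.: On the convergence of the gradient descent method with stochastic fixed-point rounding errors under the Polyak–Łojasiewicz inequality. arXiv:2301.09511 (2023)
15. Xia, L., Massei, S., Hochstenbach, M.E., Koren, B.: On the influence of stochastic roundoff errors and their bias on the convergence of the gradient descent method with low-precision floating-point computation. arXiv:2202.12276 (2022)
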